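\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\mathcal E_n}
\newcommand{\kd}{\mathbf d}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\operatorname{tr}}

\title{Two-Sided Wasserstein Formulas for Arbitrary Smoothing\\ on Data Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heat smoothing, ambient noise and noise injected through an encoder--decoder pair all apply a Markov kernel to an empirical measure. We determine the expected squared $2$-Wasserstein error of every such procedure, at every sample size $n$, up to a constant factor. The error is comparable to the squared bias plus $n$ times the transport cost created by a single smoothed observation. The constant is independent of the kernel, the sample size and all dimensions, and it is universal for smooth log-concave targets. A second formula, a transport problem with a capacity constraint, gives the sharp constant in high intrinsic dimension. On any compact $m$-dimensional manifold, its remainder is asymptotically at most $O(1/m)$ times the unsmoothed error. We evaluate this formula for ambient and latent Gaussian smoothing. The result compares the true errors and shows that the volume covered by the decoded noise matters more than isometry. For product targets with exponentially many samples, we obtain the exact limiting error.
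\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on an $m$-dimensional manifold $M\subset\R^D$, and let $\hat\mu_n$ be the empirical measure of $n$ independent observations. A simple way to generate new data is to select an observation $x$ and perturb it. The perturbation may be Brownian motion on $M$, Gaussian noise in $\R^D$, or Gaussian noise added between an encoder and a decoder. If $K_x$ is the law of the perturbed point, the generated measure is $\hat\mu_nK=\int K_x\,d\hat\mu_n(x)$, and its error is
\[
\Err(K):=\E\,W_2^2(\hat\mu_nK,\mu).
\]

\citet{lee2026} give small-bandwidth upper bounds for these three procedures. They compare ambient and latent smoothing through quadratic surrogates of the bounds, and point out that this does not order the true errors. Such an ordering requires matching lower bounds. Their constants must also be controlled in the dimension, since dimension is what distinguishes the procedures.

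We give two-sided estimates for all kernels at once. For a squared Hilbert norm, the error of an average of independent terms is the squared bias plus the sum of the errors caused by the individual terms. Our main result is that $W_2^2$ obeys the same rule up to a dimension-free constant. For a kernel that preserves $\mu$, it reads
\begin{equation}\label{eq:intro}
\Err(K)\asymp n\int W_2^2\Bigl(\bigl(1-\tfrac1n\bigr)\mu+\tfrac1nK_x,\ \mu\Bigr)\,d\mu(x).
\end{equation}
Thus a random transport problem with $n$ interacting points reduces to a deterministic problem with one. No smoothness, locality or bandwidth condition is imposed on $K$, and $K_x=\delta_x$ is allowed.

In high intrinsic dimension we also find the constant. An observation carries mass $1/n$, so the part of $\mu$ matched to it, once normalized, is bounded by $n\mu$. The error turns out to be the cost of spreading the measures $K_x$ until they meet this bound and average to $\mu$. The remaining sampling fluctuations are of lower order, because the sharp Sobolev constant decreases with $m$.

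Throughout, $K$ does not depend on the $n$ observations. An encoder--decoder pair trained on separate data is covered by conditioning on those data.

\subsection{Summary of Contributions}
\begin{itemize}
\item We prove \eqref{eq:intro} and its extension to biased kernels (Theorem~\ref{thm:one}). As a consequence, no kernel chosen without knowledge of the density improves on the worst-case rate of heat smoothing (Corollary~\ref{cor:sat}).
\item We prove a capacity formula for $\Err(K)^{1/2}$ with leading constant one and a remainder independent of $K$ (Theorem~\ref{thm:cap}).
\item We evaluate it for ambient and latent smoothing, including reconstruction error, tangential distortion and normal noise (Theorem~\ref{thm:latent}).
\item We find the exact limit for product models when $n$ is exponential in the dimension (Theorem~\ref{thm:prod}).
\end{itemize}

\subsection{Related Work}

\paragraph{Empirical Measures and Random Matching.}
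General convergence rates are given by \citet{fournier2015} and \citet{weed2019}, and the logarithm in dimension two by \citet{akt1984}. On the line, \citet{bobkov2019} obtain two-sided estimates with universal constants for log-concave laws. Even without smoothing, we know of no earlier estimate of this kind in arbitrary dimension. For two-sample matching in the cube with linear cost, \citet{talagrand1992} finds the constant up to relative error $O(\log m/m)$. At zero noise, Theorem~\ref{thm:latent} gives the one-sample quadratic constant up to $O(1/m)$, on every compact manifold.

\paragraph{Smoothing on Manifolds.}
Bounding $W_2$ by smoothing and a negative Sobolev norm is the method of \citet{ast2019}; see also \citet{peyre2018} and \citet{borda2023}. Precise asymptotics for heat smoothing in dimension two appear in \citet{xu2026}. These works use specific kernels. We show that the method, optimized over an auxiliary kernel, is always sharp. The minimax estimator of \citet{divol2022} uses signed kernels, and the sampler of \citet{lyu2025} uses a denoiser built from the sample. Both lie outside our setting.

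\paragraph{Lusin--Lipschitz Inequalities.}
Maximal-function estimates for Sobolev functions were used for matching lower bounds by \citet{ast2019} and \citet{ledoux2018}. The dimension-free estimate that we need is due to \citet{abt2018}. Our new step is Lemma~\ref{lem:key}. It extracts the auxiliary kernel from the optimal coupling itself, and controls it by a leave-one-out identity.

\paragraph{Capacity Constraints and Soft Covering.}
Transport with bounded coupling densities is studied by \citet{korman2015}, and Wasserstein projection under a density bound by \citet{dephilippis2016}. The upper bound in Theorem~\ref{thm:cap} is a transport analogue of soft covering \citep{wyner1975,han1993}. Theorem~\ref{thm:prod} is deduced from it by standard information-theoretic arguments. At zero noise, its limit is the output-constrained distortion-rate function \citep{saldi2015}.

\subsection{Organization of the Paper}
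Section~\ref{sec:setup} introduces notation and basic inequalities. The results are stated and interpreted in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. The appendix contains a Gaussian computation.

\section{Problem Setup and Geometric Preliminaries}\label{sec:setup}

\paragraph{Geometry and Target Measure.}
Let $M\subset\R^D$ be a connected smooth $m$-dimensional submanifold without boundary, closed as a subset of $\R^D$. Let $\mu=\rho\,\vol_M$ have a smooth positive density and a finite second moment. Write $d_M$ for the geodesic distance, $R$ for the geodesic diameter, and
\[
\chi:=\sup_{x\ne y\in M}\frac{d_M(x,y)}{|x-y|}.
\]
Theorem~\ref{thm:one} assumes that, for some $\kappa\ge0$,
\begin{equation}\label{eq:curv}
\operatorname{Ric}_M-\nabla^2\log\rho\ge-\kappa g_M,\qquad \kappa R^2<\infty,\qquad\chi<\infty,
\end{equation}
with $0\cdot\infty=0$. This always holds if $M$ is compact. For log-concave densities on a linear subspace, $\kappa=0$ and $\chi=1$. For uniform measures on products of round spheres, $\kappa=0$ and $\chi=\pi/2$.

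For compact $M$, let $\omega_m$ be the volume of the unit ball in $\R^m$ and put
\[
r(x):=(\omega_m\rho(x))^{-1/m},\qquad \bar r^2:=\int r^2\,d\mu .
\]
A ball of mass $1/n$ around $x$ has radius about $n^{-1/m}r(x)$.

\paragraph{Smoothing Kernels.}
A \emph{kernel} is a measurable family $(K_x)_{x\in M}$ of probability measures on $\R^D$ such that $\mu K$ has a finite second moment. Its squared bias, and the distance between two kernels, are
\[
B(K):=W_2^2(\mu K,\mu),\qquad \kd(K,K')^2:=\int W_2^2(K_x,K'_x)\,d\mu(x).
\]
Joint convexity of $W_2^2$ under mixtures gives
\begin{equation}\label{eq:convex}
\bigl|\Err(K)^{1/2}-\Err(K')^{1/2}\bigr|\le\kd(K,K'),\quad
W_2(\mu K,\mu K')\le\kd(K,K'),\quad B(K)\le\Err(K).
\end{equation}
Optimal couplings are always chosen measurably \citep[Corollary~5.22]{villani2009}. The \emph{debiased kernel} $\widetilde K$ applies $K$ and then a fixed optimal coupling from $\mu K$ to $\mu$. Hence
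\begin{equation}\label{eq:debias}
\mu\widetilde K=\mu,\qquad\kd(K,\widetilde K)^2\le B(K).
\end{equation}
We denote by $\mathcal V_n$ the set of kernels $V$ with $V_x\le n\mu$ for all $x$.

\paragraph{The Negative Sobolev Norm.}
Let $\|\cdot\|_2$ be the norm of $L^2(\mu)$. For a signed measure $\alpha$ on $M$ with total mass zero, set
\[
\|\alpha\|_{-1}:=\sup\{\langle\alpha,\varphi\rangle:\varphi\in C_c^\infty(M),\ \|\nabla\varphi\|_2\le1\}.
\]
Apply Gram--Schmidt, modulo constants, to a countable $C^1$-dense subset of $C_c^\infty(M)$. This gives functions $\varphi_k\in C_c^\infty(M)$ with orthonormal gradients in $L^2(\mu)$ such that
\begin{equation}\label{eq:parseval}
\|\alpha\|_{-1}^2=\sum_k\langle\alpha,\varphi_k\rangle^2.
\end{equation}
By \citet[Theorem~1 and Lemma~2]{peyre2018}, probability measures $\alpha,\beta$ on $M$ satisfy
\begin{equation}\label{eq:peyre}
W_2(\alpha,\beta)\le2c^{-1/2}\|\alpha-\beta\|_{-1}\qquad\text{if }\alpha\ge c\mu.
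\end{equation}
That result uses the larger geodesic cost and $C^1$ test functions, which give the same norm by truncation and mollification. For $V\in\mathcal V_n$, put
\[
H(V):=\int\|V_x-\mu\|_{-1}^2\,d\mu(x).
\]
Independence and \eqref{eq:parseval} give $\E\|\hat\mu_nV-\mu V\|_{-1}^2\le H(V)/n$. Together with \eqref{eq:convex} and \eqref{eq:peyre}, this yields
\begin{equation}\label{eq:upper}
\Err(K)^{1/2}\le\kd(K,V)+2\|\mu V-\mu\|_{-1}+2\sqrt{H(V)/n}.
\end{equation}

\section{Main Theoretical Results}\label{sec:main}

Define the one-point cost and its variational counterpart by
\begin{align*}
S_n(K)&:=n\int W_2^2\Bigl(\bigl(1-\tfrac1n\bigr)\mu+\tfrac1n\widetilde K_x,\ \mu\Bigr)\,d\mu(x),\\
T_n(K)&:=\inf_{V\in\mathcal V_n}\Bigl\{\kd(\widetilde K,V)^2+\tfrac1nH(V)\Bigr\}.
\end{align*}

\begin{theorem}[One-point formula]\label{thm:one}
Assume \eqref{eq:curv}, and let $C_0:=15000\,\chi^2e^{4\kappa R^2}$. For every kernel $K$ and every $n\ge1$,
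\[
C_0^{-1}\bigl(B(K)+S_n(K)\bigr)\le\Err(K)\le C_0\bigl(B(K)+S_n(K)\bigr).
\]
The same inequalities hold with $T_n$ in place of $S_n$.
\end{theorem}

We have not optimized the numerical constant. For $K_x=\delta_x$, the theorem determines $\E W_2^2(\hat\mu_n,\mu)$ up to a universal factor for every smooth positive log-concave density, simultaneously in $m$ and $n$. Some geometric assumption is necessary. For the uniform law on two points, the unsmoothed error has order $n^{-1/2}$, whereas $S_n$ has order one.

Because the lower bound covers all kernels, it limits what any choice of encoder, decoder, latent dimension and noise law can achieve.

\begin{corollary}[Rate optimality of heat smoothing]\label{cor:sat}
Let $M$ be compact and $m\ge3$. There are $c>0$ and smooth positive targets $\mu_0=\mu,\mu_1,\dots,\mu_D$ on $M$ such that, for every $n$ and every kernel $K$,
\[
\max_{0\le j\le D}\E_{\mu_j}W_2^2(\hat\mu_nK,\mu_j)\ge c\,n^{-4/(m+2)}.
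\]
Heat smoothing with bandwidth $n^{-1/(m+2)}$ has error $O(n^{-4/(m+2)})$ for each smooth positive target.
\end{corollary}

To obtain sharp constants, define the capacity distance
\[
\mathcal D_n(K):=\inf\{\kd(K,V):V\in\mathcal V_n,\ \mu V=\mu\}.
\]
Equivalently, $\mathcal D_n(K)^2$ is the infimum of $\E|Z-Y|^2$ over triples with $X,Y\sim\mu$, $Z\mid X\sim K_X$ and $\operatorname{Law}(X,Y)\le n\,\mu\otimes\mu$.

\begin{theorem}[Capacity formula]\label{thm:cap}
For every kernel $K$ and every $n\ge1$,
\[
\mathcal D_n(K)\le\Err(K)^{1/2}\le\mathcal D_n(K)+e_n,
\]
where $e_n$ is independent of $K$ and satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $\operatorname{Var}_\mu(\varphi)\le C_P\|\nabla\varphi\|_2^2$ for all $\varphi\in C_c^\infty(M)$, then $e_n\le2\sqrt{C_P}$.
\item[(b)] If $M$ is compact and $m\ge3$, then $e_n\le\frac4{m-2}\,\bar r\,n^{-1/m}+C_\mu n^{-1/2}$, where $C_\mu$ depends only on $(M,g_M,\rho)$.
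\end{enumerate}
\end{theorem}

We next evaluate the error for Gaussian noise at the scale $h:=n^{-1/m}$. Consider kernels $K^n$ for which
\begin{equation}\label{eq:local}
\int W_2^2\Bigl(K^n_x,\ \mathcal N\bigl(x+h\delta(x),h^2\Sigma(x)\bigr)\Bigr)\,d\mu(x)=o(h^2),
\end{equation}
where the vector $\delta(x)$ and the positive semidefinite matrix $\Sigma(x)$ are continuous in $x$. Let $P_x$ be the projection onto $T_xM$. At bandwidth $\sigma=sh$, this includes the three procedures of the introduction.
\begin{itemize}
\item Ambient smoothing has $\delta=0$ and $\Sigma=s^2I_D$.
\item Heat smoothing has $\delta=0$ and $\Sigma=s^2P_x$ \citep[Lemma~2]{lee2026}.
\item Latent smoothing outputs $g_n(f_n(x)+\sigma\zeta)$ with $\zeta\sim\mathcal N(0,I_d)$. Suppose the decoders $g_n$ have uniformly bounded second derivatives, and that $(g_n\circ f_n-\mathrm{id})/h\to\delta$ and $J_{g_n}\circ f_n\to J$ uniformly on $M$, with continuous limits. Taylor's theorem gives \eqref{eq:local} with $\Sigma=s^2JJ^\top$.
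\end{itemize}
Write $\delta_\parallel,\delta_\perp$ for the tangential and normal components of $\delta$, and $\Sigma_\parallel,\Sigma_\perp$ for the corresponding diagonal blocks of $\Sigma$. Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the closure of the gradient fields. For a covariance matrix $A$ on $\R^m$ and $p>0$, put
\[
\Psi(A,p):=\inf\{W_2(\mathcal N(0,A),\lambda):\lambda\text{ is a probability measure with density at most }p\}.
\]

\begin{theorem}[Ambient and latent smoothing error]\label{thm:latent}
Let $M$ be compact and $m\ge3$, and assume \eqref{eq:local}. Set
\[
F:=\|\delta_\perp\|_2^2+\|\Pi\delta_\parallel\|_2^2+\int\tr\Sigma_\perp\,d\mu+\int\Psi(\Sigma_\parallel,\rho)^2\,d\mu .
\]
Then
\[
\sqrt F\le\liminf_{n\to\infty}n^{1/m}\Err(K^n)^{1/2}\le\limsup_{n\to\infty}n^{1/m}\Err(K^n)^{1/2}\le\sqrt F+\frac{4\bar r}{m-2}.
\]
\end{theorem}

Without smoothing, $F=\frac m{m+2}\bar r^2$, so the remainder is $O(1/m)$ times the unsmoothed error. This order cannot be improved. The usual nearest-neighbor bound shows that the lower limit is then at least $\Gamma(1+2/m)^{1/2}\bar r$, which exceeds $\sqrt F$ by an amount of order $\bar r/m$.

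Proposition~\ref{prop:gauss} in the appendix makes $\Psi$ explicit. Suppose first that $\delta=0$, $\Sigma_\parallel=s^2I_m$ and $\int\tr\Sigma_\perp\,d\mu=s^2\ell^2$. Then every limit point of $n^{1/m}\Err(K^n)^{1/2}$ lies within $6\bar r/(m-2)$ of
\begin{equation}\label{eq:curve}
\Bigl(s^2\ell^2+\E\bigl(r(X)-s|\xi|\bigr)_+^2\Bigr)^{1/2},
\end{equation}
where $X\sim\mu$ and $\xi\sim\mathcal N(0,I_m)$ are independent. Here $\ell^2=0$ for heat smoothing and $\ell^2=D-m$ for ambient smoothing. A decoder that sends the $d-m$ extra latent directions into the normal space with gain $L_{\mathrm{orth}}$ has $\ell^2=L_{\mathrm{orth}}^2(d-m)$.

For uniform $\mu$, the radius $r$ is constant. By Jensen's inequality, the square of \eqref{eq:curve} is at least $r^2\ell^2/(m+\ell^2)$ for all $s$. At $s=r\sqrt m/(m+\ell^2)$ it is at most $r^2(\ell^2+2)/(m+\ell^2)$, since $\sqrt m\,\E|\xi|\ge m-1$. Therefore, with an absolute implied constant,
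\begin{equation}\label{eq:fraction}
\inf_{s\ge0}\ \limsup_{n\to\infty}\frac{\Err(K^n)}{\E W_2^2(\hat\mu_n,\mu)}=1-\frac m{m+\ell^2}+O(1/m),
\end{equation}
and the same holds for the lower limit. Up to $O(1/m)$, ambient smoothing removes the fraction $m/D$ of the true squared error. Latent smoothing removes the fraction $m/(m+L_{\mathrm{orth}}^2(d-m))$.

Two further features differ from the upper bound of \citet{lee2026}. First, reconstruction error enters $F$ with no cross term, and its tangential part costs nothing if $\operatorname{div}(\rho\delta_\parallel)=0$. Second, isometry is not needed. By Proposition~\ref{prop:gauss}(b), the term $\Psi$ vanishes to leading order in $m$ wherever
\[
\det(2\pi e\,\Sigma_\parallel)^{1/2}\ge1/\rho ,
\]
for noise of total variance $\tr\Sigma_\parallel=O(r^2)$. This says that the decoded noise covers the volume belonging to one observation.

Theorem~\ref{thm:latent} sends $n$ to infinity at fixed $m$. In our last result they grow together. Let $I(X;Y)$ denote mutual information.

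\begin{theorem}[Exponentially many samples]\label{thm:prod}
Let $(M_0,\mu_0)$ be as in Section~\ref{sec:setup}, with a finite Poincar\'e constant, and let $K_0$ be a kernel on $M_0$. Take $\mu=\mu_0^{\otimes N}$ and $K=K_0^{\otimes N}$. If $N\to\infty$ and $(\log n)/N\to a\in(0,\infty)$, then
\[
\frac{\Err(K)}N\longrightarrow\Delta(a):=\inf\bigl\{\E|Z-Y|^2:\ X,Y\sim\mu_0,\ Z\mid X\sim(K_0)_X,\ I(X;Y)\le a\bigr\}.
\]
\end{theorem}

For example, let $\mu_0=\mathcal N(0,1)$ and $Z=X+\sigma\xi$. If $t^2=1-(\E XY)^2$, then $I(X;Y)\ge-\log t$ and $\E\,\xi Y\le t$. Both are equalities for $Y=\sqrt{1-t^2}X+t\xi$. Hence
\[
\Delta(a)=\min_{e^{-a}\le t\le1}\Bigl\{\bigl(1-\sqrt{1-t^2}\bigr)^2+(\sigma-t)^2\Bigr\}.
\]
The optimal bandwidth is $\sigma=e^{-a}=\lim n^{-1/m}$. It reduces the unsmoothed error per coordinate, $\Delta_0=2-2\sqrt{1-e^{-2a}}$, to exactly $\Delta_0^2/4$.

\section{Proofs of the Main Theorems}\label{sec:proofs}

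Every upper bound comes from choosing a kernel $V\in\mathcal V_n$. Every lower bound comes from extracting such a kernel from the optimal coupling.

\subsection{Proof of the One-Point Formula}

The first lemma is the inequality of \citet{abt2018}. We include their argument to record the constant and the subadditivity.

\begin{lemma}[Lusin--Lipschitz inequality]\label{lem:lusin}
Assume \eqref{eq:curv}, and let $\Lambda:=7\chi e^{2\kappa R^2}$. There is an operator $G$ from $C_c^\infty(M)$ to nonnegative functions such that
\[
G(\varphi\pm\psi)\le G\varphi+G\psi,\qquad\|G\varphi\|_2\le\Lambda\|\nabla\varphi\|_2,
\]
and $|\varphi(x)-\varphi(y)|\le|x-y|\,(G\varphi(x)+G\varphi(y))$ for all $x\ne y$ in $M$.
\end{lemma}

\begin{proof}
Let $L=\Delta_M+\nabla\log\rho\cdot\nabla$ and $Q_t=e^{tL}$. We use three standard inequalities:
\begin{align*}
|\nabla Q_t\varphi|&\le e^{\kappa t}Q_t|\nabla\varphi|,\\
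Q_tu(z)&\le\bigl(Q_tu^{3/2}(x)\bigr)^{2/3}\exp\Bigl(d_M(x,z)^2\bigl(\tfrac1{2t}+\kappa\bigr)\Bigr)\quad(u\ge0),\\
\bigl\|\sup_{t>0}|Q_tu|\bigr\|_{L^p(\mu)}&\le\tfrac p{p-1}\|u\|_{L^p(\mu)}\quad(p>1).
\end{align*}
The first is the Bakry--\'Emery gradient bound \citep{bgl2014}. The second is the Harnack inequality of \citet{wang1997} with exponent $3/2$, combined with $\kappa/(1-e^{-2\kappa t})\le\frac1{2t}+\kappa$. The third follows from Rota's theorem and Doob's inequality \citep[Chapter~IV]{stein1970}. Define
\[
G_1\varphi:=\sup_{t>0}\bigl(Q_t|\nabla\varphi|^{3/2}\bigr)^{2/3},\qquad
G_2\varphi:=\sup_{t>0}\bigl|Q_t\sqrt{-L}\,\varphi\bigr|.
\]
Both operators are even and subadditive. The maximal inequality with $p=4/3$ and $p=2$ gives $\|G_1\varphi\|_2\le4^{2/3}\|\nabla\varphi\|_2$ and $\|G_2\varphi\|_2\le2\|\nabla\varphi\|_2$.

By the spectral theorem,
\[
\varphi-Q_t\varphi=\frac1{\sqrt\pi}\int_0^\infty\Bigl(s^{-1/2}-(s-t)^{-1/2}\mathbf 1_{s>t}\Bigr)Q_s\sqrt{-L}\,\varphi\,ds.
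\]
The scalar factor in parentheses has $L^1$ norm $4\sqrt t$. Thus $|\varphi-Q_t\varphi|\le4\sqrt{t/\pi}\,G_2\varphi$. This holds at every point, as one sees by first applying $Q_\varepsilon$ to the identity and then letting $\varepsilon\downarrow0$.

Now take $t=d_M(x,y)^2$ and integrate $\nabla Q_t\varphi$ along a minimizing geodesic. The gradient and Harnack bounds give
\[
|Q_t\varphi(x)-Q_t\varphi(y)|\le d_M(x,y)\,e^{1/2+2\kappa R^2}\min\{G_1\varphi(x),G_1\varphi(y)\}.
\]
We may therefore take $G=\chi\bigl(\frac12e^{1/2+2\kappa R^2}G_1+\frac4{\sqrt\pi}G_2\bigr)$, since $\frac12e^{1/2}4^{2/3}+8/\sqrt\pi<7$.
\end{proof}

The next lemma is the central step. Its second part shows that the optimal coupling must spread each observation widely on average.

\begin{lemma}[The kernel induced by the optimal coupling]\label{lem:key}
For every kernel $K$ there is $V\in\mathcal V_n$ such that
\begin{equation}\label{eq:key1}
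\mu V=\mu,\qquad\kd(K,V)^2\le\Err(K).
\end{equation}
If \eqref{eq:curv} holds and $\mu K=\mu$, the same $V$ satisfies
\begin{equation}\label{eq:key2}
H(V)/n\le9\Lambda^2\Err(K).
\end{equation}
\end{lemma}

\begin{proof}
Given the sample $X_1,\dots,X_n$, draw an index $I$ uniformly and draw $Z\sim K_{X_I}$. Then draw $Y$ given $Z$ from an optimal coupling of $\hat\mu_nK$ and $\mu$. We have $\E|Z-Y|^2=\Err(K)$. The conditional law of $Y$ given the sample is $\mu$, so \emph{$Y$ is independent of the sample}.

Let $V_x$ be the conditional law of $Y$ given $X_I=x$. Since $X_I\sim\mu$ and the conditional law of $Z$ is $K_x$, we obtain \eqref{eq:key1}. For any measurable $u\ge0$,
\[
\E\,u(X_I,Y)\le\sum_{i=1}^n\E\,u(X_i,Y)=n\iint u\,d\mu\,d\mu.
\]
Thus $V\in\mathcal V_n$ after modification on a null set.

For \eqref{eq:key2}, let $a_k(x):=\langle V_x-\mu,\varphi_k\rangle$. These functions are bounded, and they have mean zero because $\mu V=\mu$. Fix $N$ and put
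\[
H_N:=\sum_{k\le N}\int a_k^2\,d\mu,\quad
\psi_x:=\sum_{k\le N}a_k(x)\varphi_k,\quad
\Phi:=\sum_{i=1}^n\psi_{X_i},\quad\Phi_j:=\Phi-\psi_{X_j}.
\]
There are three identities:
\[
\E\,\psi_{X_I}(Y)=H_N,\qquad\E\,\Phi(Y)=0,\qquad\E\,\Phi_I(Z)=0.
\]
The first follows from the definition of $V$. The second holds because $Y$ is independent of the sample. The third holds because, given $I=j$, the point $Z$ is independent of $(X_i)_{i\ne j}$. Combining them and applying Lemma~\ref{lem:lusin},
\begin{equation}\label{eq:loo}
H_N=\E\bigl[\Phi_I(Z)-\Phi_I(Y)\bigr]\le\E\Bigl[|Z-Y|\bigl(G\Phi_I(Z)+G\Phi(Y)+G\psi_{X_I}(Y)\bigr)\Bigr].
\end{equation}
Given $I=j$, the point $Z$ has law $\mu K=\mu$ and is independent of $\Phi_j$. The gradients $\nabla\psi_{X_i}$ are independent and centered, with $\E\|\nabla\psi_{X_i}\|_2^2=H_N$. Consequently,
\begin{align*}
\E\,(G\Phi_I(Z))^2&=\E\|G\Phi_1\|_2^2\le\Lambda^2(n-1)H_N,\\
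\E\,(G\Phi(Y))^2&=\E\|G\Phi\|_2^2\le\Lambda^2nH_N,\\
\E\,(G\psi_{X_I}(Y))^2&\le\sum_i\E\|G\psi_{X_i}\|_2^2\le\Lambda^2nH_N.
\end{align*}
Cauchy--Schwarz in \eqref{eq:loo} gives $H_N\le3\Lambda\sqrt{nH_N\Err(K)}$. Since $H_N$ is finite and increases to $H(V)$ by \eqref{eq:parseval}, this proves \eqref{eq:key2}.
\end{proof}

The kernel produced by the one-point problem need not preserve $\mu$. The following lemma allows for this.

\begin{lemma}[Upper bound without a marginal constraint]\label{lem:free}
If $\mu K=\mu$ and $V\in\mathcal V_n$, then $\Err(K)\le35\bigl(\kd(K,V)^2+H(V)/n\bigr)$.
\end{lemma}

\begin{proof}
Let $\nu:=\hat\mu_nV$ and $\nu_k:=(1-2^{-k})\nu+2^{-k}\mu$. Passing from $\nu_k$ to $\nu_{k+1}$ replaces the component $2^{-k}\mu$ by $2^{-k}\nu_1$. Hence $W_2(\nu_k,\nu_{k+1})\le2^{-k/2}W_2(\mu,\nu_1)$. Summing over $k\ge0$ gives
\[
W_2(\nu,\mu)\le(2+\sqrt2)\,W_2(\nu_1,\mu).
\]
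Insert the measure $(\mu V+\mu)/2$ between $\nu_1$ and $\mu$. By \eqref{eq:peyre} with $c=1/2$ and by \eqref{eq:convex},
\[
W_2(\nu_1,\mu)\le\sqrt2\,\|\nu-\mu V\|_{-1}+\kd(K,V)/\sqrt2.
\]
Taking second moments and using \eqref{eq:convex} again,
\[
\Err(K)^{1/2}\le(2+\sqrt2)\,\kd(K,V)+(2+2\sqrt2)\sqrt{H(V)/n}.
\]
The squares of the two coefficients add to $18+12\sqrt2<35$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Lemmas~\ref{lem:key} and~\ref{lem:free} give
\begin{equation}\label{eq:ET}
\frac{T_n(K)}{1+9\Lambda^2}\le\Err(\widetilde K)\le35\,T_n(K).
\end{equation}
We next compare $T_n$ with $S_n$. Put $\varepsilon=1/n$. For $V\in\mathcal V_n$, insert $(1-\varepsilon)\mu+\varepsilon V_x$ and use \eqref{eq:peyre}:
\[
W_2\bigl((1-\varepsilon)\mu+\varepsilon\widetilde K_x,\mu\bigr)\le\sqrt\varepsilon\,W_2(\widetilde K_x,V_x)+2\varepsilon\|V_x-\mu\|_{-1}.
\]
Squaring and integrating shows that $S_n\le5T_n$.

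Conversely, split an optimal coupling of $(1-\varepsilon)\mu+\varepsilon\widetilde K_x$ and $\mu$ as $\pi_0+\varepsilon\pi_1$, where the first marginals of $\pi_0,\pi_1$ are $(1-\varepsilon)\mu$ and $\widetilde K_x$. Let $c_0,c_1$ be their quadratic costs, and let $V_x$ be the second marginal of $\pi_1$. Then $V_x\le n\mu$, and both marginals of $\pi_0$ are at most $\mu$. Lemma~\ref{lem:lusin} gives
\[
\varepsilon\langle V_x-\mu,\varphi\rangle=\int(\varphi(z)-\varphi(y))\,d\pi_0(z,y)\le2\Lambda\sqrt{c_0}\,\|\nabla\varphi\|_2.
\]
Therefore $W_2^2(\widetilde K_x,V_x)+\varepsilon\|V_x-\mu\|_{-1}^2\le4\Lambda^2n(c_0+\varepsilon c_1)$. Integrating in $x$ yields $T_n\le4\Lambda^2S_n$.

Finally, \eqref{eq:convex} and \eqref{eq:debias} imply
\[
B(K)\le\Err(K),\qquad\Err(\widetilde K)\le4\Err(K),\qquad\Err(K)\le2B(K)+2\Err(\widetilde K).
\]
Together with \eqref{eq:ET} and the comparison of $S_n$ and $T_n$, these give both claims with the constant $280\Lambda^2\le C_0$.
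\end{proof}

\subsection{Proof of the Capacity Formula}

The remainder is controlled by the following consequence of the sharp Sobolev inequality.

\begin{lemma}[Energy under a density bound]\label{lem:sob}
Let $M$ be compact and $m\ge3$. There is $C$, depending only on $(M,g_M,\rho)$, such that every probability measure $\alpha\le k\mu$ satisfies
\[
\|\alpha-\mu\|_{-1}^2\le\frac{4\,k^{1-2/m}}{m(m-2)}\int r^2\,d\alpha+C.
\]
\end{lemma}

\begin{proof}
Let $q=2m/(m-2)$ and $A_*=4/(m(m-2)|\mathbb S^m|^{2/m})$. By \citet{aubin1976}, for each $A>A_*$ there is $C_A$ such that
\[
\|u\|_{L^q(\vol)}^2\le A\|\nabla u\|_{L^2(\vol)}^2+C_A\|u\|_{L^2(\vol)}^2.
\]
Substitute $u=\rho^{1/2}\varphi$ and use Young's inequality on the cross term. For each $A>A_*$ we obtain
\begin{equation}\label{eq:sob}
\|\rho^{1/m}\varphi\|_{L^q(\mu)}^2\le A\|\nabla\varphi\|_2^2+C'_A\|\varphi\|_2^2.
\end{equation}
Set $A_0=4/(m(m-2)\omega_m^{2/m})$. Then $A_0>A_*$, since $|\mathbb S^m|\ge2\omega_m$. Let $u_0=1,u_1,\dots$ be orthonormal eigenfunctions of $-L$, with eigenvalues $\lambda_j\uparrow\infty$. Fix $A\in(A_*,A_0)$, and choose $j_0$ with $C'_A/\lambda_{j_0}\le A_0-A$. For $\varphi$ orthogonal to $u_0,\dots,u_{j_0}$, the right side of \eqref{eq:sob} is at most $A_0\|\nabla\varphi\|_2^2$.

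We have $\|\alpha-\mu\|_{-1}^2=\sum_{j\ge1}\langle\alpha,u_j\rangle^2/\lambda_j$. The terms with $j\le j_0$ are bounded uniformly in $\alpha$. Write $v=d\alpha/d\mu\le k$ and $q'=2m/(m+2)$. By duality and H\"older's inequality, the remaining terms sum to at most
\[
A_0\|\rho^{-1/m}v\|_{L^{q'}(\mu)}^2\le A_0k^{1-2/m}\Bigl(\int\rho^{-q'/m}d\alpha\Bigr)^{2/q'}\le A_0k^{1-2/m}\int\rho^{-2/m}d\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
The lower bound is \eqref{eq:key1}. By \eqref{eq:upper}, the upper bound holds with
\[
e_n:=2\sup\bigl\{\sqrt{H(V)/n}:V\in\mathcal V_n,\ \mu V=\mu\bigr\}.
\]
If $v=dV_x/d\mu$, the Poincar\'e inequality gives $\|V_x-\mu\|_{-1}^2\le C_P\|v-1\|_2^2\le C_Pn$. This proves (a). For (b), apply Lemma~\ref{lem:sob} to $V_x$ with $k=n$ and integrate in $x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sat}]
Translate so that $\mu$ has mean zero. Put $\mu_j=(1+\theta x_j)\mu$ for $1\le j\le D$, where $\theta=1/(2\max_M|x|)$. Let $E>0$ bound all $D+1$ errors. We may assume that $E$ is small. Constants below do not depend on $K$ or $n$.

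We first argue as in Korovkin's theorem. Let $X\sim\mu$ and $Z\mid X\sim K_X$. The means of $\mu_jK$ and $\mu_j$ differ by at most $\sqrt E$. Comparing the $j$th coordinates for $\mu_j$ and $\mu$ gives $\theta|\E X_j(Z_j-X_j)|\le2\sqrt E$. Also $\bigl|\E|Z|^2-\E|X|^2\bigr|\le C\sqrt E$. Hence
\[
\E|Z-X|^2=\E|Z|^2-\E|X|^2-2\E\langle X,Z-X\rangle\le C\sqrt E.
\]
Apply Lemma~\ref{lem:key} to $\widetilde K$. The resulting $V$ has $H(V)\le CnE$ and $\kd(K,V)\le3\sqrt E$. Its mean displacement is therefore at most $t:=CE^{1/4}$. Test $V_x-\mu$ against the Lipschitz function $\varphi_x(y)=(1-|y-x|/(2t))_+$. For small $t$,
\[
\int\langle V_x-\mu,\varphi_x\rangle\,d\mu(x)\ge\tfrac12-Ct^m\ge\tfrac14,\qquad\|\nabla\varphi_x\|_2^2\le Ct^{m-2}.
\]
Thus $CnE\ge H(V)\ge cE^{(2-m)/4}$, which is the lower bound.

For heat smoothing at bandwidth $\sigma\le1$, the density of $\mu K$ differs from $\rho$ by $O(\sigma^2)$, and $K_x\le C\sigma^{-m}\mu$. Take $\sigma=n^{-1/(m+2)}$, so that $K\in\mathcal V_n$ for large $n$. Inequality \eqref{eq:upper} with $V=K$ and Lemma~\ref{lem:sob} give $\Err(K)\le C(\sigma^4+\sigma^{2-m}/n)$, as required.
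\end{proof}

\subsection{Proof of the Ambient and Latent Error Formula}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
By \eqref{eq:convex}, we may assume that $K^n_x$ equals the Gaussian in \eqref{eq:local}. The function $\Psi$ is continuous: use the triangle inequality to vary $A$, and dilate $\lambda$ to vary $p$.

\emph{Upper bound.} Fix $\varepsilon>0$. Choose a smooth tangent field $w$ such that
\[
\Pi w=0,\qquad\|\delta_\parallel-w\|_2^2\le\|\Pi\delta_\parallel\|_2^2+\varepsilon.
\]
One may take $w=w_0-\Pi w_0$ for a smooth approximation $w_0$ of $\delta_\parallel$. This field is smooth by elliptic regularity.

Next choose a continuous compactly supported function $v$ on $TM$ such that $v(x,\cdot)$ is an even probability density on $T_xM$, and
\[
\sup_uv(x,u)<\rho(x),\qquad
W_2^2\bigl(\mathcal N(0,\Sigma_\parallel(x)),v(x,\cdot)\bigr)<\Psi(\Sigma_\parallel(x),\rho(x))^2+\varepsilon.
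\]
At a single point, start from a near-minimizer for $\Psi$. Symmetrize it, dilate it slightly, condition it on a large ball, and mollify it. In a local orthonormal frame, the two strict inequalities persist at nearby points. Both are preserved by mixtures, so a finite partition of unity gives $v$.

Let $V_x$ be the law of $\exp_x(h(w(x)+U))$, where $U$ has density $v(x,\cdot)$. Since $h^{-m}=n$ and $\sup v/\rho<1$, we have $V\in\mathcal V_n$ for large $n$. Couple $U$ optimally with the centered tangential part of the Gaussian. As $\exp_x(hu)=x+hu+O(h^2)$ for bounded $u$,
\begin{equation}\label{eq:cost}
\kd(K^n,V)^2\le h^2(F+2\varepsilon+o(1)).
\end{equation}

To estimate $\mu V-\mu$, put $a(x,u)=\rho(x)v(x,u-w(x))$. The geodesic flow $\Theta_t$ preserves the measure $du\,d\vol_M$ on $TM$. Differentiating $\varphi$ along geodesics and changing variables gives
\[
\langle\mu V-\mu,\varphi\rangle=h\int_0^1\!\!\int_{TM}\langle\nabla\varphi(y),u\rangle\,a(\Theta_{-th}(y,u))\,du\,d\vol_M(y)\,dt.
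\]
The functions $a\circ\Theta_{-th}$ converge uniformly to $a$ and are supported in a fixed compact set. Replacing them by $a$ changes the right side by $o(h)\|\nabla\varphi\|_2$, uniformly in $\varphi$. What remains is $h\int\langle\nabla\varphi,w\rangle\,d\mu=0$. Thus $\|\mu V-\mu\|_{-1}=o(h)$.

Since $\mu V\to\mu$ weakly, Lemma~\ref{lem:sob} gives $H(V)/n\le h^2\bigl(4\bar r^2/(m-2)^2+o(1)\bigr)$. Substitute these two estimates and \eqref{eq:cost} into \eqref{eq:upper}, and let $\varepsilon\downarrow0$.

\emph{Lower bound.} Take the triple $(X,Z,Y)=(X_I,Z,Y)$ from Lemma~\ref{lem:key}, and put
\[
T:=(Z-X)/h,\qquad U:=(Y-X)/h.
\]
Then $h^{-2}\Err(K^n)=\E|T-U|^2$. The law of $(X,T)$ does not depend on $n$. By the upper bound, $U$ is bounded in $L^2$. With $w_n(x):=\E[P_xU\mid X=x]$, orthogonality gives
\begin{equation}\label{eq:split}
\E|T-U|^2=\E|P_X^\perp(T-U)|^2+\|\delta_\parallel-w_n\|_2^2
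+\E\bigl|(P_XT-\delta_\parallel(X))-(P_XU-w_n(X))\bigr|^2.
\end{equation}
We treat the three terms in order.

Because $M$ is compact and smooth, $|P_X^\perp U|\le Ch|U|^2$. So $P_X^\perp U$ tends to zero in $L^1$ and, being bounded in $L^2$, also in $L^{3/2}$. Since $T\in L^3$, the first term has lower limit at least
\[
\E|P_X^\perp T|^2=\|\delta_\perp\|_2^2+\int\tr\Sigma_\perp\,d\mu.
\]

Both $X$ and $Y$ have law $\mu$. For each smooth $\varphi$, Taylor's theorem gives
\[
0=\E[\varphi(Y)-\varphi(X)]=h\int\langle\nabla\varphi,w_n\rangle\,d\mu+O(h^2).
\]
Testing $\delta_\parallel-w_n$ against gradients shows that the second term has lower limit at least $\|\Pi\delta_\parallel\|_2^2$.

For the third term, define $\Psi_\varepsilon(A,p)$ as $\Psi(A,p)$, but allow $\lambda$ to be the sum of a measure with density at most $(1+\varepsilon)p$ and a measure of mass at most $\varepsilon$. This class is invariant under translations. Near-minimizers have bounded second moments, so tightness and lower semicontinuity give $\Psi_\varepsilon\uparrow\Psi$ as $\varepsilon\downarrow0$.

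For small $h$, the map $y\mapsto P_x(y-x)/h$ is injective on $M\cap B(x,\sqrt h)$. It sends the restriction of $n\mu$ to a measure with density at most $(1+o(1))\rho(x)$, uniformly in $x$. The conditional law of $Y$ is at most $n\mu$, and
\[
\mathbb P(|Y-X|\ge\sqrt h)\le h\,\E|U|^2\to0.
\]
Hence, outside a set of $x$ whose measure tends to zero, the conditional law of $P_xU-w_n(x)$ is admissible for $\Psi_\varepsilon(\Sigma_\parallel(x),\rho(x))$. This function is bounded, so the third term has lower limit at least $\int\Psi_\varepsilon(\Sigma_\parallel,\rho)^2d\mu$. Let $\varepsilon\downarrow0$ and add the three bounds in \eqref{eq:split}.
\end{proof}

\subsection{Proof of the Limit for Exponentially Many Samples}

\begin{proof}[Proof of Theorem~\ref{thm:prod}]
The Poincar\'e inequality tensorizes. By Theorem~\ref{thm:cap}(a), it suffices to prove that $\mathcal D_n(K)^2/N\to\Delta(a)$. The function $\Delta$ is finite, nonincreasing and convex, and hence continuous on $(0,\infty)$.

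Any triple admissible for $\mathcal D_n(K)$ has $I(X;Y)\le\log n$. The coordinates of $X$ are independent, so $\sum_jI(X_j;Y_j)\le I(X;Y)$. Therefore
\[
\E|Z-Y|^2\ge\sum_{j=1}^N\Delta(I(X_j;Y_j))\ge N\Delta\Bigl(\frac{\log n}N\Bigr).
\]

Conversely, fix $0<a'<a''<a$ and a triple admissible for $\Delta(a')$. Let $Q$ be the $N$-fold product of its law. Let $\mathcal A$ be the event that the density of $(X,Y)$ with respect to $\mu\otimes\mu$ is at most $e^{Na''}$. The law of large numbers gives $Q(\mathcal A)\to1$.

Put $Q'=(1-1/N)\mathbf 1_{\mathcal A}Q$. Let $\alpha$ and $\beta$ be the $(X,Z)$- and $Y$-marginals of $Q-Q'$. Their common mass $\eta$ satisfies $1/N\le\eta=o(1)$. The measure $Q'+\eta^{-1}\alpha\otimes\beta$ has the required marginals. Its $(X,Y)$-density is at most $e^{Na''}+N$, which is at most $n$ for large $N$. Its cost is at most that of $Q$ plus
\[
2\int|z|^2d\alpha+2\int|y|^2d\beta=o(N),
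\]
because $|Z|^2/N$ and $|Y|^2/N$ are uniformly integrable under $Q$. Thus $\limsup\mathcal D_n(K)^2/N\le\Delta(a')$. Let $a'\uparrow a$.
\end{proof}

\section{Conclusion}

Up to a dimension-free factor, the Wasserstein error of a smoothing kernel is determined by its bias and by the effect of one observation. In high intrinsic dimension, a capacity constraint gives the leading constant. For Gaussian noise, this yields a comparison of the true ambient and latent errors in terms of covered volume, normal noise and reconstruction error.

The sharp-constant results have an additive remainder. For instance, \eqref{eq:fraction} does not resolve the ambient gain $m/D$ when $D\gg m^2$, and the sample size needed in Theorem~\ref{thm:latent} depends on the manifold. Kernels trained on the observations that they smooth require a different argument, since the leave-one-out identity \eqref{eq:loo} uses independence.

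\appendix
\section{Projection of a Gaussian under a Density Bound}

\begin{proposition}[Evaluation of $\Psi$]\label{prop:gauss}
Let $p>0$, $r=(\omega_mp)^{-1/m}$, $t=(2\pi e)^{-1/2}p^{-1/m}$ and $\xi\sim\mathcal N(0,I_m)$.
\begin{enumerate}
\item[(a)] For $s\ge0$,
\[
\Bigl|\Psi(s^2I_m,p)-\bigl(\E(r-s|\xi|)_+^2\bigr)^{1/2}\Bigr|\le\sqrt2\,r/m.
\]
\item[(b)] Let $A$ have eigenvalues $a_1^2,\dots,a_m^2$, with $a_j\ge0$, and put
\[
\Psi_0:=\min\Bigl\{|b-a|:b\in(0,\infty)^m,\ \prod_jb_j\ge t^m\Bigr\}.
\]
Then $\Psi_0\le\Psi(A,p)\le\Psi_0+C(r+\sqrt{\tr A})/\sqrt m$, where $C$ is absolute.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $U$ has density at most $p$, then $\mathbb P(|U|\le u)\le(u/r)^m$. Integration gives $\E(r-|U|)_+^2\le2r^2/m^2$. The lower bound follows from
\[
(r-s|\xi|)_+\le|U-s\xi|+(r-|U|)_+.
\]
For the upper bound, let $F_m$ be the distribution function of $|\xi|$. Give $U$ the direction of $\xi$ and the radius defined by
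\[
|U|^m=(s|\xi|)^m+r^mF_m(|\xi|).
\]
As a function of the uniform variable $F_m(|\xi|)$, the right side increases with slope at least $r^m$. So $|U|^m$ has density at most $r^{-m}$, and $U$ has density at most $p$. Moreover, $s|\xi|\le|U|\le\max\{s|\xi|,r\}+r/m$. Hence $|U-s\xi|\le(r-s|\xi|)_+ +r/m$.

(b) Work in an eigenbasis of $A$. Suppose $U$ has density at most $p$, and let $b_j^2=\E U_j^2$. The entropy of $U$ is at least $-\log p$ and at most $\sum_j\log(\sqrt{2\pi e}\,b_j)$. Thus $\prod_jb_j\ge t^m$. Any coupling with $\mathcal N(0,A)$ costs at least $|b-a|^2$, which proves the lower bound.

For the upper bound, use the construction in (a) with $s=1$ and density bound $(2\pi e)^{-m/2}$. By Stirling's formula, the corresponding radius is $\sqrt m+O(1)$. We obtain a rotation-invariant pair $(\xi,U)$ with $\E|U-\xi|^2\le C^2$. Let $b$ attain $\Psi_0$. Then $\operatorname{diag}(b)U$ has density at most $p$, and rotation invariance gives
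\[
\bigl(\E|\operatorname{diag}(b)U-\operatorname{diag}(a)\xi|^2\bigr)^{1/2}\le|b-a|+C|b|/\sqrt m.
\]
The vector $(a_j+t)_j$ is admissible, so $|b|\le\sqrt{\tr A}+t\sqrt m$. Finally, $t\sqrt m\le Cr$ by Stirling's formula.
\end{proof}

\end{document}
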